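# Risk-Averse Multistage Stochastic Linear Programming: Optimality Conditions and Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic linear programs with nested convex risk measures on a finite scenario tree. We first give necessary and sufficient optimality conditions without constraint qualifications. They extend and correct the two-stage conditions of Miller and Ruszczyński. Our main result turns these conditions into an error bound on bounded sets. It assumes that the risk measures have Hölder growth, that the problem has a solution, and that solutions of the later stages can be selected in a locally bounded way. For polyhedral, mean–semideviation and higher moment measures, the growth exponent does not depend on the number of scenarios. With mean–semideviations of order $p>1$ it is $\max(2,p)$, for any number of stages. In a two-stage problem with Average Value at Risk at the first stage and such a semideviation at the second, it is $\max(2,p)^n$, where $n$ is the rank of the coupling between the stages. Both values are optimal in the worst case.

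## 1 Introduction

The purpose of this paper is to strengthen the optimality conditions of Miller and Ruszczyński [14, Thms. 7 and 8] for risk-averse two-stage linear programs. We allow any number of stages and convex measures that need not be coherent. We also supply multipliers missing from [14]: without them, the conditions are necessary for all data if and only if the first-stage measure is strictly monotone.

Optimality conditions say that a certain residual $\operatorname{res}(x)$ vanishes exactly on the solution set $X^*$. Our main result, Theorem 12, determines what a small residual implies. Suppose that the measures at stage $t$ have growth order $r_t$ (Definition 3), that $X^*\ne\emptyset$, and that later-stage solutions admit locally bounded selections. Then, on bounded sets of feasible points,

$$\operatorname{dist}(x,X^*)^\gamma\le K\,(f(x)-f^*)\le K\operatorname{res}(x)\operatorname{dist}(x,X^*).$$

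The exponent $\gamma$ depends only on the orders $r_t$ and on the ranks $n_t$ of the couplings between stages. For a class of measures that we call flat, which contains all examples of [14],

$$\gamma=r_0\,r_1^{\,n_0}\,r_2^{\,n_0n_1}\cdots .$$

If the flat measures are strictly monotone, this drops to $\gamma=\max_t r_t$. The first formula is attained whenever each $r_t$ is $1$ or at least $2$, and the second is attained by mean–semideviations. Neither uniqueness of the solution, nor strict complementarity, nor relatively complete recourse is assumed.

Section 2 presents the model. Section 3 introduces growth orders and computes them for standard risk measures. Section 4 shows how orders behave under nesting. The optimality conditions and the error bound are proved in section 5, and section 6 establishes sharpness. Section 7 draws consequences for decomposition methods.

Our results are related to several lines of earlier work. Multipliers for induced constraints go back to Rockafellar and Wets [16], and the link between strict monotonicity and positive subgradients appears in [17]. The corrected conditions follow from standard convex calculus; our main contribution is the error bound. For risk-averse recourse models, growth has been derived from strong convexity when the right-hand side has a density [4], which excludes finite trees.

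The closest general results are conic. With norm-based measures, our problem is a program with one $p$-cone per decision node. The bounds of Luo and Sturm [12] and of Lindstrom, Lourenço and Pong [11] then give the exponent $\max(2,p)^d$, where $d$ counts facial reduction steps. Their a priori bounds on $d$ grow with the number of cones, and hence of scenarios. We remove this dependence and find the exact worst case.

The method of successive dimension reduction comes from [3, 18, 19]. It was recently shown in [6] that the exponent $d^n$ is tight for systems of convex polynomials of degree $d$ in $n$ variables. Our Lemma 7 is a counterpart of that result for monotone compositions of value functions, which need not be polynomial or have polyhedral solution sets. The use of Hoffman's lemma on polyhedral solution sets follows [5, 21], and partial minimization is studied in [20]. Our examples nest the classical chain $x_j^2\le x_{j-1}$; compare [18].

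## 2 The Model

Consider a finite tree with levels $0,\dots,H$, all of whose leaves lie at level $H\ge1$. The root is $0$, and $\Omega_i$ is the set of successors of node $i$. At each node $i$ other than a leaf we choose a vector $x_i\ge0$. At the root it must belong to $X=\{x\ge0:Ax=b\}$. At a later node $j\in\Omega_i$ it must satisfy $T_jx_i+W_jx_j=h_j$. The transition from $i$ to $j$ costs $c_j^{\mathsf T}x_i$.

Each decision node has a *convex risk measure* $\rho_i:\mathbb R^{\Omega_i}\to\mathbb R$. This is a convex nondecreasing function with $\rho_i(z+t\mathbf 1)=\rho_i(z)+t$. It is Lipschitz, and its subgradients are probability vectors.

For a leaf $j$ put $T_j=0$, $h_j=0$ and $v_j\equiv0$. Define recursively

$$\begin{aligned}
V_j(x)&=v_j(h_j-T_jx), & z_i(x)&=\big(c_j^{\mathsf T}x+V_j(x)\big)_{j\in\Omega_i},\\
F_i(x)&=\rho_i(z_i(x)), & v_i(\xi)&=\inf\{F_i(y):W_iy=\xi,\ y\ge0\},
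\end{aligned}\tag{1}$$

where $v_i$ is defined for $i\neq0$, and $F_i(x)=+\infty$ if some $V_j(x)=+\infty$. With $f=F_0$, the problem is

$$\min_{x\in X}f(x).\tag{2}$$

Its optimal value is $f^*$, its solution set is $X^*$, and the points of $X\cap\operatorname{dom}f$ are called feasible. For $H=2$ and coherent measures, (2) is problem (17) of [14].

The *coupling rank* of node $i$ is the dimension of the space spanned by the rows of all $T_j$, $j\in\Omega_i$. It is at most the dimension of $x_i$. The following assumption is made throughout.

**Assumption 1.** *Problem (2) has a feasible point, and no $v_i$ takes the value $-\infty$.*

We use three standard tools.

*Hoffman's lemma* [9]. For each matrix $M$ there is $K$ such that $\operatorname{dist}(x,\{y:My\le d\})\le K|(Mx-d)_+|$ for all $x$ and all $d$ for which the system is solvable.

*Chain rule.* Let $\Psi(x,\theta)$ be finite, convex, Lipschitz and nondecreasing in $\theta$, and let the $\varphi_j$ be finite and convex. The subgradients of $x\mapsto\Psi(x,\varphi(x))$ are the vectors $g+\sum_j\mu_jg_j$ with $(g,\mu)\in\partial\Psi(x,\varphi(x))$ and $g_j\in\partial\varphi_j(x)$. This is [8, Thm. VI.4.3.1], applied after adding a linear function that makes $\Psi$ nondecreasing in $x$.

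*Sums and affine compositions* [15, Thms. 23.8, 23.9]. The usual subdifferential formulas hold when relative interiors of the domains meet. For finite functions and indicators of polyhedra they need no qualification.

Let $\mathscr L$ be the class of proper convex functions that have a polyhedral domain and are Lipschitz on it. Each $\varphi\in\mathscr L$ agrees on its domain with the finite convex function $\tilde\varphi(x)=\min_y\{\varphi(y)+K|x-y|\}$, for large $K$. The chain rule will always be applied to these extensions. A *tangent* of $\varphi$ at $x$ is an affine minorant that equals $\varphi$ at $x$.

**Lemma 2.** *All functions $F_i$, $v_i$, $V_i$ belong to $\mathscr L$.*

*Proof.* We use backward induction; the domains are nonempty by Assumption 1. If the $V_j$, $j\in\Omega_i$, are in $\mathscr L$, so is $F_i$. Then $v_i$ is convex, and its domain $W_i(\operatorname{dom}F_i\cap\{y\ge0\})$ is a polyhedron. Let $\xi,\xi'\in\operatorname{dom}v_i$. By Hoffman's lemma, each point of $\operatorname{dom}F_i$ feasible for $\xi$ lies within $K|\xi-\xi'|$ of such a point feasible for $\xi'$. Thus $v_i$ is Lipschitz on its domain, and $v_i,V_i\in\mathscr L$. □

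A measure $\rho$ is *strictly monotone* if $z\le z'$ and $z\ne z'$ imply $\rho(z)<\rho(z')$. This holds if and only if all its subgradients have positive components (compare [17]). Sufficiency follows from the subgradient inequality. Conversely, if $\mu\in\partial\rho(z)$ has $\mu_k=0$, then that inequality and monotonicity give

$$\rho(z-t\mathbf 1_k)=\rho(z)\quad\text{for all }t\ge0,\tag{3}$$

where $\mathbf 1_k$ is the $k$th unit vector.

## 3 Growth Orders of Risk Measures

For functions on a bounded set, $u\lesssim v$ means that $u\le Kv$ with a constant $K$ independent of the point. If $v\geq0$ is bounded, then $v^s\lesssim v^t$ for $s\ge t$.

**Definition 3.** A function $\varphi\in\mathscr L$ has *order* $r\ge1$ if, for every polytope $P\subset\operatorname{dom}\varphi$ and every affine $\ell$ with $\min_P(\varphi-\ell)=0$, the set $S=\{x\in P:\varphi(x)=\ell(x)\}$ satisfies

$$\operatorname{dist}(x,S)\lesssim(\varphi(x)-\ell(x))^{1/r},\qquad x\in P.$$

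The function is *flat* if all these sets $S$ are polytopes.

Order $r$ implies every larger order. Both properties survive addition of affine functions, multiplication by nonnegative numbers, and restriction to polyhedra. By Hoffman's lemma, polyhedral functions are flat of order 1.

**Lemma 4.** *Order $r$ and flatness are each preserved by:*

*(a) composition with an affine map whose range meets the domain;*

*(b) partial minimization $v(u)=\inf_y\varphi(u,y)$, provided that $v\in\mathscr L$ and that on every bounded subset of $\operatorname{dom}v$ minimizers exist and can be chosen in a bounded set.*

*Proof.* (a) Let $M$ be the affine map. Take $P,\ell,S$ as in Definition 3 for $\varphi\circ M$, and let $x^*\in S$. The optimality condition at $x^*$ provides a tangent $L$ of $\varphi$ at $Mx^*$ such that

$$\varepsilon(x):=\varphi(Mx)-\ell(x)=(\varphi-L)(Mx)+s(x),$$

with $s$ affine and nonnegative on $P$. Put $P'=\{x\in P:s(x)=0\}$ and $S'=\{y\in MP':\varphi(y)=L(y)\}$. Then $S=P'\cap M^{-1}S'$, which gives flatness.

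By Hoffman's lemma, $x\in P$ has a neighbor $x'\in P'$ with $|x-x'|\lesssim\varepsilon(x)$. Hence $(\varphi-L)(Mx')\lesssim\varepsilon(x)$, and some $y\in S'$ satisfies $|Mx'-y|\lesssim\varepsilon(x)^{1/r}$. Hoffman's lemma now gives $x''\in P'$ with $Mx''=y$ and $|x'-x''|\lesssim|Mx'-y|$. This point belongs to $S$.

(b) Take $P,\ell,S$ for $v$, and a box containing a minimizer $y(u)$ for each $u\in P$. Consider the polytope of all $(u,y)\in\operatorname{dom}\varphi$ with $u\in P$ and $y$ in the box. On it, $\varphi(u,y)-\ell(u)$ has minimum zero, and its zero set projects onto $S$. Apply Definition 3 at $(u,y(u))$ and project. □

Now let the outcomes have positive probabilities, with expectation $\mathbb E$ and $L_p$ norm $\|\cdot\|_p$. For $1\le p<\infty$ consider the *mean–semideviation*

$$\rho(z)=\mathbb Ez+\varkappa\|(z-\mathbb Ez)_+\|_p,\qquad 0\le\varkappa\le1,\tag{4}$$

and the *higher moment measure* [10]

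$$\rho(z)=\min_\eta\big\{\eta+\alpha^{-1}\|(z-\eta\mathbf 1)_+\|_p\big\},\qquad 0<\alpha<1.\tag{5}$$

For $p=1$, (5) is the Average Value at Risk $\mathrm{AVaR}_\alpha$. The mean–deviation from quantile of [14] equals $(1-\varkappa)\mathbb E+\varkappa\,\mathrm{AVaR}_\alpha$. It is polyhedral, and strictly monotone for $\varkappa<1$. Put

$$r(1)=1,\qquad r(p)=\max(2,p)\quad\text{for }p>1.$$

**Proposition 5.** *The measures (4) and (5) are flat of order $r(p)$, whatever the number of outcomes, and (4) is strictly monotone. Every semialgebraic convex risk measure has some finite order.*

*Proof.* For $p=1$ the measures are polyhedral. Let $p>1$, $q=p/(p-1)$ and $r=r(p)$. The minimizers in (5) are bounded when $z$ is bounded. By Lemma 4, it therefore suffices to treat $\varphi(z)=\|z_+\|_p$.

Take $P,\ell,S$ as in Definition 3. The optimality condition at a point of $S$ gives $\varphi-\ell=\psi+s$, where $s$ is affine and nonnegative on $P$, and

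$$\psi(z)=\|z_+\|_p-\mathbb E[\zeta z]=\big(\|z_+\|_p-\mathbb E[\zeta z_+]\big)+\mathbb E[\zeta z_-]$$

for some $\zeta\ge0$ with $\|\zeta\|_q\le1$. Both terms on the right are nonnegative. Put $y=\zeta^{q-1}$ if $\|\zeta\|_q=1$, and $y=0$ otherwise. The function $\psi$ vanishes on the polyhedral cone

$$Z=\{z:\ \text{for some }t\ge0,\ z_j=ty_j\text{ if }\zeta_j>0,\text{ and }z_j\le0\text{ if }\zeta_j=0\}.$$

Taking $t=\|z_+\|_p$, we obtain

$$\operatorname{dist}(z,Z)\lesssim\|z_+-ty\|_p+\mathbb E[\zeta z_-].$$

If $\|\zeta\|_q<1$, the first term equals $t\le\psi(z)/(1-\|\zeta\|_q)$. Otherwise $\|y\|_p=\mathbb E[\zeta y]=1$. By uniform convexity [7], there is $c>0$ such that $1-\|(v+y)/2\|_p\ge c\|v-y\|_p^r$ for all unit vectors $v$. Hölder's inequality then yields $1-\mathbb E[\zeta v]\ge2c\|v-y\|_p^r$. Using $v=z_+/t$ when $t>0$, we get

$$2c\,\|z_+-ty\|_p^r\le t^{r-1}\psi(z).$$

In both cases $\operatorname{dist}(z,Z)\lesssim\psi(z)^{1/r}$ on $P$. Thus $S=P\cap Z\cap\{s=0\}$ is a polytope, and Hoffman's lemma gives order $r$.

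For every $p\ge1$, the subgradients of (4) have densities $1+\varkappa(\zeta-\mathbb E\zeta)$ with $\zeta\ge0$ and $\|\zeta\|_q\le1$. Either $\mathbb E\zeta<1$ or $\zeta\equiv1$, so these densities are positive.

Finally, let $\rho$ be semialgebraic, and split $P$ into simplices. On a simplex missing $S$, the required estimate is trivial. Let a simplex $\Delta$ meet $S$. By quantifier elimination, the graphs of $\rho-\ell$ and $\operatorname{dist}(\cdot,S\cap\Delta)$ over $\Delta$ are described by polynomials whose degrees are bounded in terms of $\rho$ alone. The exponent in the Łojasiewicz inequality between two continuous semialgebraic functions on a compact set is bounded in terms of such degrees and the dimension [1]. This gives one order for all $P$ and $\ell$. □

The order of a general semialgebraic measure may depend on the number of outcomes.

## 4 The Nested Composition

We now pass from the functions $V_j$ to $F_i$. The difficulty is that a scenario with zero risk-adjusted probability acts on the solution set as a nonlinear constraint. There may be arbitrarily many such constraints. We show that the number of times they can worsen the exponent is limited by the coupling rank.

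We begin with an elementary geometric fact.

**Lemma 6.** *Let $\Gamma_1,\dots,\Gamma_k\subset\mathbb R^m$, $m\ge1$, be nonempty compact convex sets, $\Gamma$ their intersection, and $d(u)=\max_l\operatorname{dist}(u,\Gamma_l)$.*

*(a) If $\Gamma$ contains the closed ball with center $u^\circ$ and radius $\sigma>0$, then $(\sigma u+d(u)u^\circ)/(\sigma+d(u))\in\Gamma$. In particular, $\operatorname{dist}(u,\Gamma)\lesssim d(u)$ on bounded sets.*

*(b) If $\Gamma$ has empty interior, then some nonconstant affine function $a$ satisfies $|a(u)|\lesssim d(u)$ on bounded sets.*

*Proof.* (a) Let $d=d(u)>0$, and let $u_l$ be the projection of $u$ on $\Gamma_l$. The point in question is a convex combination of $u_l$ and $u^\circ+\sigma(u-u_l)/d$, both of which belong to $\Gamma_l$.

(b) Take the first $l$ for which $\Gamma_1\cap\dots\cap\Gamma_l$ has empty interior. If $\Gamma_l$ has empty interior, it lies in a hyperplane $\{a=0\}$, and we are done. Otherwise $\Gamma_l$ and $\Gamma'=\Gamma_1\cap\dots\cap\Gamma_{l-1}$ have nonempty disjoint interiors. Choose a nonconstant affine $a$ with $a\le0$ on $\Gamma_l$ and $a\ge0$ on $\Gamma'$. Then $a(u)\lesssim\operatorname{dist}(u,\Gamma_l)$ and $-a(u)\lesssim\operatorname{dist}(u,\Gamma')$. Apply (a) to $\Gamma'$. □

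**Lemma 7.** *Let $P$ be a polytope, $B$ a linear map, and $m=\dim BP$. Let $V_1,\dots,V_N\in\mathscr L$ have order $e$ and be finite on $BP$. Let $\Psi(x,\theta)\in\mathscr L$ be finite, nondecreasing in $\theta\in\mathbb R^N$, and of order $r$. Suppose that $R(x)=\Psi(x,V(Bx))$ has minimum zero on $P$, with zero set $S$. Then*

$$\operatorname{dist}(x,S)\lesssim R(x)^{1/(r(re)^m)},\qquad x\in P.$$

*Proof.* We use induction on $m$. If $m=0$, then $V(Bx)$ is a constant vector $\theta$, and Definition 3 applies to $\Psi$ on $P\times\{\theta\}$. Let $m\ge1$, and identify the affine hull of $BP$ with $\mathbb R^m$. Write

$$w(x)=(x,V(Bx)),\qquad\delta(x)=R(x)^{1/(re)},$$

and fix $x^*\in S$. We prove that one of the following holds on $P$:

(I) $\operatorname{dist}(x,S)\lesssim\delta(x)$;

(II) $|a(Bx)|\lesssim\delta(x)$ for some nonconstant affine function $a$ on $\mathbb R^m$.

This suffices. Case (I) is at least as strong as the assertion. In case (II), the polytope $P'=\{x\in P:a(Bx)=0\}$ contains $S$, and $\dim BP'<m$. By Hoffman's lemma, each $x\in P$ has a neighbor $x'\in P'$ with $|x-x'|\lesssim\delta(x)$. Then $R(x')\lesssim\delta(x)$, and induction gives $\operatorname{dist}(x',S)\lesssim\delta(x)^{1/(r(re)^{m-1})}$, as required.

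*Step 1: a polyhedral relaxation.* Fix a number $M$ exceeding all $V_j$ on $BP$. Given nonempty finite sets $\mathscr M_j$ of affine minorants of $V_j$ on $BP$, form the polytope

$$G=\{(x,\theta):x\in P,\ \ \ell(Bx)\le\theta_j\le M\ \text{ for all }j\text{ and }\ell\in\mathscr M_j\}.$$

It contains $w(x)$ for every $x\in P$. Call $G$ admissible if $\Psi\ge0$ on $G$.

Admissible polytopes exist. Indeed, the chain rule at the minimizer $x^*$ gives $(g,\mu)\in\partial\Psi(w(x^*))$, with $\mu\ge0$, and tangents $L_j$ of $V_j$ at $Bx^*$ such that

$$\langle g,x-x^*\rangle+\sum_j\mu_j\big(L_j(Bx)-V_j(Bx^*)\big)\ge0,\qquad x\in P.$$

The subgradient inequality shows that $\mathscr M_j=\{L_j\}$ is an admissible choice. Adding minorants preserves admissibility.

Choose an admissible $G$ for which the compact convex set $Z=\{w\in G:\Psi(w)=0\}$ has the smallest dimension. Since $\Psi$ has order $r$,

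$$\operatorname{dist}(w(x),Z)\lesssim R(x)^{1/r}.\tag{6}$$

By monotonicity of $\Psi$,

$$(x,\theta)\in Z\ \text{ and }\ \theta\ge V(Bx)\quad\Longrightarrow\quad x\in S.\tag{7}$$

*Step 2: the scenarios that are affine on $Z$.* Let $I$ be the set of $j$ for which some affine minorant $\ell_j$ of $V_j$ on $BP$ satisfies $\theta_j=\ell_j(Bx)$ throughout $Z$. For $j\in I$, (6) gives $(V_j-\ell_j)(Bx)\lesssim R(x)^{1/r}$. The set $\Gamma_j=\{u\in BP:V_j(u)=\ell_j(u)\}$ therefore contains $BS$. As $V_j$ has order $e$, we get $\operatorname{dist}(Bx,\Gamma_j)\lesssim\delta(x)$.

By (6), the set $U=\{Bx:(x,\theta)\in Z\}$ also contains $BS$ and satisfies $\operatorname{dist}(Bx,U)\lesssim\delta(x)$. Put

$$\Gamma=U\cap\bigcap_{j\in I}\Gamma_j.$$

If $\Gamma$ has empty interior, Lemma 6(b) gives (II). From now on assume that it has an interior point. Then $\operatorname{dist}(Bx,\Gamma)\lesssim\delta(x)$.

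The map $(x,\theta)\mapsto Bx$ sends $\operatorname{ri}Z$ onto $\operatorname{int}U$. Hence there is $w^\circ=(x^\circ,\theta^\circ)\in\operatorname{ri}Z$ with $Bx^\circ\in\operatorname{int}\Gamma$. Let $Z'=\{(x,\theta)\in Z:Bx\in\Gamma\}$. Project $w(x)$ on $Z$, and then move toward $w^\circ$ as in Lemma 6(a). This shows that

$$\operatorname{dist}(w(x),Z')\lesssim\delta(x).\tag{8}$$

On $Z'$ we have $\theta_j=V_j(Bx)$ for all $j\in I$.

*Step 3: the remaining constraints can be made slack.* Suppose that some $\bar w=(\bar x,\bar\theta)\in Z'$ satisfies $V_j(B\bar x)\le\bar\theta_j-\sigma$ for all $j\notin I$, with $\sigma>0$. This includes the case in which every $j$ belongs to $I$.

Let $w'=(x',\theta')$ be the projection of $w(x)$ on $Z'$, and let $d=\max_j(V_j(Bx')-\theta_j')_+$. By (8), $d\lesssim\delta(x)$. The point $(\sigma w'+d\bar w)/(\sigma+d)$ belongs to $Z'$, and by convexity it satisfies the premise of (7). Its distance from $w(x)$ is $\lesssim\delta(x)$, so (I) holds.

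*Step 4: they cannot be made slack.* If no such $\bar w$ exists, the theorem of the alternative [15, Thm. 21.1] gives weights $y_j\ge0$, $j\notin I$, not all zero, with

$$\sum_{j\notin I}y_j(V_j(Bx)-\theta_j)\ge0\quad\text{on }Z'.$$

Equality holds at $w(x^*)\in Z'$. The point $w^\circ$ verifies the qualification for the sum rule. Thus the normal cone to $Z'$ splits into the parts coming from $Z$ and from $\Gamma$. The optimality condition at $w(x^*)$ yields tangents $L_j$ of $V_j$ at $Bx^*$ and an affine function $a$ on $\mathbb R^m$, with $a(Bx^*)=0$ and $a\le0$ on $\Gamma$, such that

$$\sum_{j\notin I}y_j(L_j(Bx)-\theta_j)+a(Bx)\ge0\quad\text{on }Z.\tag{9}$$

Suppose that $a\equiv0$. Add each $L_j$ to $\mathscr M_j$. By (9), on the new zero set we have $\theta_j=L_j(Bx)$ whenever $y_j>0$. This set is contained in $Z$, and by minimality it has the same affine hull. The equality therefore holds on $Z$, contradicting $j\notin I$.

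Hence $a$ is nonconstant. On one side, $a(Bx)\lesssim\operatorname{dist}(Bx,\Gamma)\lesssim\delta(x)$. On the other, (6) and (9) imply that the left side of (9), evaluated at $w(x)$, is at least $-K\delta(x)$. Since $L_j\le V_j$, we get $a(Bx)\ge-K\delta(x)$. This is (II). □

**Proposition 8.** *Let $\rho$ be a convex risk measure of order $r$. Let $V_j\in\mathscr L$ have order $e$ and satisfy $V_j(x)=V_j(Bx)$, where $B$ is a linear map of rank at most $n$. Suppose that $F(x)=\rho(Cx+V(x))$ is proper. Then:*

*(a) $F$ has order $r(re)^n$;*

*(b) if $\rho$ is flat, $F$ has order $re^n$;*

*(c) if $\rho$ is flat and strictly monotone and all $V_j$ are flat, then $F$ is flat of order $\max(r,e)$.*

*Proof.* Take $P,\ell,S$ as in Definition 3, and put $\varepsilon=F-\ell$.

(a) By Lemma 4(a), $\Psi(x,\theta)=\rho(Cx+\theta)-\ell(x)$ has order $r$. Apply Lemma 7.

For (b) and (c), write $z(x)=Cx+V(Bx)$ and fix $x^*\in S$. The chain rule gives $\mu\in\partial\rho(z(x^*))$ and tangents $L_j$ of $V_j$ at $Bx^*$ such that

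$$\varepsilon(x)=\psi(z(x))+\sum_j\mu_j(V_j-L_j)(Bx)+s(x).\tag{10}$$

Here $\psi(z)=\rho(z)-\rho(z(x^*))-\langle\mu,z-z(x^*)\rangle\ge0$, and $s$ is affine and nonnegative on $P$. Let $Z_0$ be the zero set of $\psi$ in a box containing $z(P)$. It is a polytope, because $\rho$ is flat. With $I=\{j:\mu_j>0\}$, equation (10) gives

$$s(x)\le\varepsilon(x),\qquad(V_j-L_j)(Bx)\lesssim\varepsilon(x)\ \ (j\in I),\qquad\operatorname{dist}(z(x),Z_0)\lesssim\varepsilon(x)^{1/r}.\tag{11}$$

(c) Now $I$ contains every $j$. The sets $\Gamma_j=\{u\in BP:V_j(u)=L_j(u)\}$ are polytopes, and $\operatorname{dist}(Bx,\Gamma_j)\lesssim\varepsilon(x)^{1/e}$. By (10),

$$S=\{x\in P:\ s(x)\le0,\ \ Bx\in\Gamma_j\text{ for all }j,\ \ Cx+L(Bx)\in Z_0\}.$$

This is a polytope. A point $x\in P$ violates its defining inequalities by $\lesssim\varepsilon(x)^{1/\max(r,e)}$, and Hoffman's lemma completes the proof.

(b) The function $\psi$ is nonnegative, and nondecreasing in each $z_j$ with $j\notin I$. It therefore vanishes on the polyhedron $Z=Z_0-\operatorname{cone}\{\mathbf 1_j:j\notin I\}$. Write $Z=\{z:\langle d_k,z\rangle\le b_k\text{ for all }k\}$, with finitely many inequalities. Necessarily $d_{kj}\ge0$ for $j\notin I$.

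Let $\tilde z(x,\theta)$ have components $(Cx)_j+L_j(Bx)$ for $j\in I$, and $(Cx)_j+\theta_j$ for $j\notin I$. Define

$$\Psi(x,\theta)=\max\Big\{0,\ s(x),\ \max_{j\in I}\big(\theta_j-L_j(Bx)\big),\ \max_k\big(\langle d_k,\tilde z(x,\theta)\rangle-b_k\big)\Big\}.$$

This function is nondecreasing in $\theta$. It is polyhedral, and so has order 1. By (11), $R(x)=\Psi(x,V(Bx))\lesssim\varepsilon(x)^{1/r}$. Conversely, if $R(x)=0$, then all three terms of (10) vanish. Thus $S$ is the zero set of $R$ in $P$, and Lemma 7 gives

$$\operatorname{dist}(x,S)\lesssim R(x)^{1/e^n}\lesssim\varepsilon(x)^{1/(re^n)}.\qquad\square$$

## 5 Optimality Conditions

For $x\in\operatorname{dom}V_j$ define

$$\mathscr D_j(x)=\partial v_j(h_j-T_jx),\qquad\Lambda_j(x)=\mathscr N_{\operatorname{dom}v_j}(h_j-T_jx),$$

where $\mathscr N$ denotes the normal cone. Both sets are nonempty by Lemma 2.

In the two-stage coherent model, $\mathscr D_j(x)$ is the dual solution set of [14], and

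$$\Lambda_j(x)=\{\lambda:W_j^{\mathsf T}\lambda\le0,\ \langle\lambda,h_j-T_jx\rangle=0\}$$

is the cone of feasibility cuts active at $x$. In general, if $y$ solves the problem at node $j$, then $\pi\in\mathscr D_j(x)$ if and only if $W_j^{\mathsf T}\pi\in\partial F_j(y)+\mathscr N_{\{y'\ge0\}}(y)$. The next formula can thus be applied recursively along the tree.

**Theorem 9.** *For every decision node $i$ and every $x\in\operatorname{dom}F_i$, the set $\partial F_i(x)$ consists of the vectors*

$$\sum_{j\in\Omega_i}\big[\mu_jc_j-T_j^{\mathsf T}(\mu_j\pi_j+\lambda_j)\big],\qquad\mu\in\partial\rho_i(z_i(x)),\quad\pi_j\in\mathscr D_j(x),\quad\lambda_j\in\Lambda_j(x).\tag{12}$$

*Each of them has a representation in which $\lambda_j\ne0$ only if $\mu_j=0$, and the number of nonzero $\lambda_j$ is at most the coupling rank of $i$. A feasible point $\hat x$ solves (2) if and only if some vector (12), with $i=0$ and $x=\hat x$, belongs to $-\mathscr N_X(\hat x)$.*

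*Proof.* Replace each $v_j$ in $F_i$ by its finite extension $\tilde v_j$, and add the indicators of the polyhedra $\operatorname{dom}V_j$. This does not change $F_i$. The rules of section 2 then give (12), with $\partial\tilde v_j$ in place of $\mathscr D_j$. We have $\mathscr D_j=\partial\tilde v_j+\Lambda_j$, and $\Lambda_j$ is a convex cone. Hence

$$\mu_j\mathscr D_j+\Lambda_j=\mu_j\partial\tilde v_j+\Lambda_j\quad\text{for all }\mu_j\ge0,$$

which proves the formula.

If $\mu_j>0$, replace $(\pi_j,\lambda_j)$ by $(\pi_j+\lambda_j/\mu_j,0)$. The remaining vectors $T_j^{\mathsf T}\lambda_j$ lie in a space whose dimension is the coupling rank. Carathéodory's theorem for cones gives the bound on their number.

Finally, $f\in\mathscr L$ and $X$ is polyhedral. The subdifferential of $f$ restricted to $X$ is therefore $\partial f+\mathscr N_X$. □

The conditions of [14] have no terms $\lambda_j$. They also print $T_j^{\mathsf T}\pi_j$ with a plus sign, which we read as a misprint in view of [14, Cor. 4]. The omission matters.

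**Proposition 10.** *Let $H=2$ and fix $\rho_0$. The condition of Theorem 9 with all $\lambda_j=0$ is necessary for optimality in every instance if and only if $\rho_0$ is strictly monotone.*

*Proof.* Sufficiency follows from Theorem 9. If $\rho_0$ is not strictly monotone, (3) holds for some $z$ and $k$. Every subgradient at $z^\circ=z-\mathbf 1_k$ then has $\mu_k=0$.

Take $X=\{(x,x')\ge0:x'=1\}$, $c_j=(-1,z_j^\circ)$, and zero second-stage costs. The second-stage constraints are $x+y=1$, $y\ge0$ in scenario $k$, and $y=0$ in the other scenarios. The objective equals $\rho_0(z^\circ)-x$ for $0\le x\le1$, so $x=1$ is optimal.

At this point $\partial\rho_0(z^\circ-\mathbf 1)=\partial\rho_0(z^\circ)$. If all $\lambda_j=0$, the first coordinate of (12) is therefore $-1$. But the normal cone to $X$ is $\{0\}\times\mathbb R$. □

The maximum of two equally likely outcomes, $\mathrm{AVaR}_{1/2}$, is such a measure. With it, the instance satisfies all assumptions of [14] and contradicts Theorems 7 and 8 there, with either sign. The gap lies in the closedness assertion of [14, Lemma 6]: a product $\mu_k\pi_k$ need not tend to zero with $\mu_k$ when $\pi_k$ is unbounded.

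We turn to the quantitative form of Theorem 9. For feasible $x$, define

$$\operatorname{res}(x)=\operatorname{dist}\big(0,\partial f(x)+\mathscr N_X(x)\big).$$

This is the smallest violation of the optimality condition over all multipliers in (12).

**Assumption 11.** *The set $X^*$ is nonempty. For every decision node $i\ne0$ and every bounded subset of $\operatorname{dom}v_i$, the infimum in (1) is attained at points of a bounded set.*

The second requirement holds if the feasible sets in (1) are bounded. It also holds if their solution sets are nonempty and bounded. Indeed, an unbounded sequence of minimizers with bounded right-hand sides would yield a direction $d\ge0$, $d\neq0$, with $W_id=0$ along which $F_i$ does not increase.

**Theorem 12.** *Let Assumptions 1 and 11 hold. Suppose that the measures at level $t$ have order $r_t$, for $0\le t\le H-1$, and that the coupling ranks at level $t\le H-2$ are at most $n_t$. Define $\gamma$ as follows.*

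*(a) In general, $\gamma=\gamma_0$, where $\gamma_{H-1}=r_{H-1}$ and $\gamma_t=r_t(r_t\gamma_{t+1})^{n_t}$.*

*(b) If all measures are flat,*

$$\gamma=\prod_{t=0}^{H-1}r_t^{\,n_0n_1\cdots n_{t-1}},$$

*where the empty product in the exponent equals 1.*

*(c) If all measures are flat, and those at levels $t\le H-2$ are strictly monotone,*

$$\gamma=\max_tr_t.$$

*Then for every bounded set there is $K$ such that all feasible points $x$ of that set satisfy*

$$\operatorname{dist}(x,X^*)^\gamma\le K\,(f(x)-f^*),\tag{13}$$

*and those outside $X^*$ satisfy*

$$\operatorname{dist}(x,X^*)^{\gamma-1}\le K\operatorname{res}(x).\tag{14}$$

*Proof.* At level $H-1$, the function $F_i$ is $\rho_i$ composed with a linear map. By Lemma 4(a) it has order $r_{H-1}$, and it is flat if $\rho_i$ is.

For $j\ne0$, the function $V_j$ arises from $F_j$ by affine compositions, restriction to a polyhedron and partial minimization. By Lemmas 2 and 4 and Assumption 11, it inherits the order of $F_j$, and also its flatness when $F_j$ is flat.

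Let $i$ be a node at level $t\le H-2$, and let $B$ be the orthogonal projector on the span of the rows of all $T_j$, $j\in\Omega_i$. Then $V_j(x)=V_j(Bx)$, so Proposition 8 applies. If the functions at level $t+1$ have order $e$, then $F_i$ has order $r_t(r_te)^{n_t}$, $r_te^{n_t}$, or $\max(r_t,e)$ in the three respective cases. In the third case it is also flat. By induction, $f$ has order $\gamma$.

Intersect $X\cap\operatorname{dom}f$ with a box containing the given bounded set and a point of $X^*$. Definition 3, applied to this polytope and $\ell\equiv f^*$, gives (13). The subgradient inequality gives

$$f(x)-f^*\le\operatorname{res}(x)\operatorname{dist}(x,X^*),$$

and (14) follows. □

Consider the two-stage model of [14], with a semideviation of order $p>1$ at the second stage and $(1-\varkappa)\mathbb E+\varkappa\,\mathrm{AVaR}_\alpha$ at the first. The theorem gives $\gamma=\max(2,p)$ for every $\varkappa<1$, and $\gamma=\max(2,p)^{n_0}$ for $\varkappa=1$. Neither exponent involves the number of scenarios or the size of the second-stage problems. The constant $K$ does depend on the data.

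## 6 Sharpness of the Exponents

**Theorem 13.** *Fix $H\ge1$, numbers $p_t\ge1$, and $\varkappa\in(0,1]$. Put $r_t=r(p_t)$.*

*(i) Let $n_t\ge1$ be integers and let $p_t\in\{1\}\cup[2,\infty)$, for $t\le H-2$. There is an instance with coupling ranks at most $n_t$, measures (5) with $p=p_t$ at the levels $t\le H-2$, and measures (4) with $p=p_{H-1}$ at the last level, for which the exponent in Theorem 12(b) is optimal.*

*(ii) There is an instance with measures (4), $p=p_t$, at all levels, for which the exponent in Theorem 12(c) is optimal.*

*In both instances all feasible sets are bounded. Optimality of the exponent means that (13) and (14) both fail for every $\beta\in[1,\gamma)$ in place of $\gamma$.*

*Proof.* Constant costs can be produced by a decision variable fixed at 1. A scenario with a prescribed cost can be continued to level $H$ by a path with zero costs, because on a single outcome every risk measure is the identity. All successors of a node will be equally likely.

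Call a subtree with root $j$ a *block of exponent $e$* if $V_j$ depends on one coordinate $u\in[0,1]$ of the preceding decision and equals a constant plus $G(u)$, where

$$G(0)=0,\qquad0<G(u)\le Ku^e\quad\text{for }0<u\le1.$$

*The last level.* The node copies $u$ into its own decision. Let $p=p_{H-1}$.

- If $p=1$, use one successor with cost $u$.
- If $p\ge2$, use the costs $(1,u,-1-u)$. The value of (4) is $\varkappa\big((1+u^p)/3\big)^{1/p}$.
- If $1<p<2$, use the costs $(1+u,1-u,-2)$. The value is $\varkappa\big(((1+u)^p+(1-u)^p)/3\big)^{1/p}$.

In each case we obtain a block of exponent $r(p)$.

*An earlier level.* Suppose that a block of exponent $e$ is available at level $t+1$, and write $n=n_t$, $p=p_t$. The node chooses $x\in[0,1]^n$, with $x_n=u$ unless it is the root. Attach $n$ copies of the block, the $j$th of which reads $x_j$. Choose the linear costs so that the corresponding outcomes are

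$$z_1=G(x_1),\qquad z_j=G(x_j)-x_{j-1},\quad j=2,\dots,n.$$

The coupling rank is $n$. We add further outcomes so that, for some constant $\rho^\circ$,

$$0\le\rho(z)-\rho^\circ\le K\sum_{j\le n}(z_j)_+^p,\qquad\rho(z)=\rho^\circ\iff z_1,\dots,z_n\le0.\tag{15}$$

For $p=1$, add the outcome $0$ and take $\alpha=1/(n+1)$. Then $\rho(z)=\max(0,z_1,\dots,z_n)$, and (15) holds.

For $p\ge2$, add the outcomes $1$ and $2$. Put

$$z^\circ=(0,\dots,0,1,2),\qquad\zeta=\big(z^\circ/\|z^\circ\|_p\big)^{p-1},\qquad\alpha=\mathbb E\zeta.$$

The vector $\zeta$ is nonconstant and has dual norm 1, so $0<\alpha<1$. For every $\eta$, Hölder's inequality gives

$$\eta+\alpha^{-1}\|(z-\eta\mathbf 1)_+\|_p\ge\eta+\alpha^{-1}\mathbb E[\zeta(z-\eta\mathbf 1)]=\alpha^{-1}\|z^\circ\|_p=:\rho^\circ.$$

Equality requires $z_{n+1},z_{n+2}\ge\eta$ and $(z-\eta\mathbf 1)_+=\tau z^\circ$ for some $\tau\ge0$. The last two coordinates force $\tau=1$ and $\eta=0$, and then $z_j\le0$ for $j\le n$. Taking $\eta=0$ in (5) gives the upper estimate in (15), and with it the converse implication.

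The inequalities $z_j\le0$ force successively $x_1=0,\dots,x_n=0$. Thus the value $\rho^\circ$ is attained only at $x=0$. For small $u>0$, choose

$$x_n=u,\qquad x_{j-1}=G(x_j),\quad j=n,\dots,2.$$

Then $z_2=\dots=z_n=0$ and $z_1\le K'u^{e^n}$, so that $\rho(z)-\rho^\circ\le K''u^{pe^n}$. Compactness gives positivity of the minimum for each $u>0$, and boundedness extends the upper estimate to $[0,1]$. We have built a block of exponent $r_te^{n_t}$.

At the root the solution is unique. The construction gives feasible points at distance at least $u$ from it with $f-f^*\le Ku^\gamma$. Hence (13) fails for $\beta<\gamma$. (If $H=1$, the root simply chooses $u\in[0,1]$.)

For (ii), the root chooses $u\in[0,1]$. This value is copied along a path to a level with the largest $r_t$. There we use the outcomes of the last-level construction, followed by zero costs. The same conclusion follows.

It remains to show that (14) with exponent $\beta$ would imply (13) with exponent $\beta$; compare [2]. Let $x$ be feasible, with $d=\operatorname{dist}(x,X^*)>0$ and $\varepsilon=f(x)-f^*$. Let $x'$ minimize $f+(2\varepsilon/d)|\cdot-x|$ over $X$. Then $|x'-x|\le d/2$ and $\operatorname{res}(x')\le2\varepsilon/d$. Applying (14) at $x'$ gives $(d/2)^{\beta-1}\le2K\varepsilon/d$, that is, $d^\beta\le2^\beta K\varepsilon$. □

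We do not claim sharpness of Theorem 12(a). Nor do we claim it for Theorem 12(b) when measures (5) with $1<p<2$ occur before the last level.

## 7 Application to Decomposition Methods

Suppose that the hypotheses of Theorem 12 hold and that $X$ is bounded, as in the methods of [14]. Then one constant $K$ serves for all feasible points.

A cutting plane method supplies lower bounds $\eta^k\le f^*$. By (13), every feasible iterate satisfies

$$\operatorname{dist}(x^k,X^*)\le\big(K(f(x^k)-\eta^k)\big)^{1/\gamma}.$$

Stopping at gap $\varepsilon$ therefore gives accuracy $O(\varepsilon^{1/2})$ in the decision for semideviations of order at most 2. With AVaR at the first of two stages and a second-order semideviation at the second, the guarantee is $O(\varepsilon^{2^{-n_0}})$. By Theorem 13, the gap alone cannot guarantee a better power.

Regularized methods approximate the proximal iteration

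$$x^{k+1}=\operatorname*{argmin}_{x\in X}\Big\{f(x)+\frac1{2\tau}|x-x^k|^2\Big\},\qquad\tau>0.$$

The standard argument of [13] gives a rate for its exact version.

**Corollary 14.** *Let Assumptions 1 and 11 hold, and let $X$ be bounded. Suppose that every $\rho_i$ is a mean–semideviation with $1\le p\le2$. Then $d_k=\operatorname{dist}(x^k,X^*)$ converges to zero at a linear rate, for any number of stages and scenarios. The ratio depends on the instance and on $\tau$.*

*Proof.* By Proposition 5 and Theorem 12(c), inequality (14) holds with $\gamma=2$. The optimality condition for the proximal step gives $\operatorname{res}(x^{k+1})\le|x^{k+1}-x^k|/\tau$. Firm nonexpansiveness of the proximal map gives $d_{k+1}^2+|x^{k+1}-x^k|^2\le d_k^2$. Therefore

$$\big(1+\tau^2/K^2\big)\,d_{k+1}^2\le d_k^2.\qquad\square$$
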